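\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\RF}{RF}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Critical Dimension for the Covariance of Greedy Honest\\ Random Forests in a Sparse Model with Quantized Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the joint law of the predictions of an honest random forest whose splits are chosen greedily by least squares. The $p$ features are independent and quantized into a fixed number of equally likely bins. A fixed number of them are relevant, each detectable by single splits, and the noise has a smooth, light-tailed density. The subsample size and the number of leaves lie between $n^{\delta}$ and $n^{1-\delta}$, enough features are tried at each node, and the forest averages over all subsamples. For $\log n\ll p\le\exp(n^{o(1)})$ we prove a Gaussian approximation, centered at the truth, for every weighted average or contrast of predictions. Its covariance has a phase transition at $p\asymp(\log n)^2$. Below this dimension, predictions at typical points are asymptotically independent, as Li (2020) found for fixed $p$. Above it, predictions at points with the same relevant features are asymptotically perfectly correlated, and the forest is as efficient as an oracle that knows which features matter. For binary features we compute the covariance explicitly. With trees of depth $D$, the correlation between two such points is $\exp(-2(D/p)^2\|x-\bar x\|_1)+o(1)$, which is the form that Li proposed from simulations.
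\end{abstract}

\section{Introduction}
A random forest \cite{breiman01} averages regression trees grown on random subsets of the data. Each tree cuts the feature space into boxes, choosing every cut to reduce squared error as much as possible, and predicts by averaging the responses in a box. A tree is \emph{honest} if the responses that it averages play no part in choosing the cuts. Wager and Athey \cite{wa} proved that honest forests are asymptotically normal at a point, and such forests are now widely used to estimate heterogeneous treatment effects.

Many quantities of interest involve the regression function $f$ at more than one point. A comparison of two subpopulations, an average over a target population and a partial dependence value all have the form $\int f\,d\mu$ for a signed measure $\mu$. Inference on them requires the covariance between predictions. Li \cite{li} took up this problem. With the dimension $p$ fixed, and under a stability condition on the splitting rule, he concluded that predictions at distinct points are asymptotically independent. From a simulation with two features, he proposed that their correlation behaves like
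\begin{equation}\label{eq:li}
\exp(-\theta\|x-\bar x\|_1)
\end{equation}
for some $\theta$.

Fixed-dimension asymptotics describe trees that cut every feature many times. In applications a path from root to leaf may have ten or twenty cuts while the features number in the hundreds, so most features are never cut on that path. This paper studies the covariance in that regime.

We use a sparse model. The features are independent and quantized into a fixed number of equally likely bins. A fixed number of them affect the response, in a way that single splits can detect, and the noise is smooth and light-tailed. The splits are the empirical least-squares splits, with enough features tried at each node. The subsample size and the number of leaves lie between $n^{\delta}$ and $n^{1-\delta}$ for an arbitrary $\delta>0$, and $\log n\ll p\le\exp(n^{o(1)})$. No stability condition is assumed. In this setting we prove three results.
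\begin{enumerate}
\item The error $\sqrt n\int(\RF-f)\,d\mu$ of the forest $\RF$ is approximately Gaussian, at a polynomial rate and uniformly over all $\mu$ of bounded total variation (Theorem~\ref{thm:clt}).
\item Predictions at typical pairs of points are asymptotically independent if and only if $p\ll(\log n)^2$. When $p\gg(\log n)^2$, predictions at any two points with the same relevant features have correlation tending to one. The forest then attains the oracle variance, even if its leaves hold about one observation each (Theorem~\ref{thm:phase}).
\item For binary features the covariance has a closed form. Between points with the same relevant features, \eqref{eq:li} holds up to a uniform $o(1)$ error, with $\theta=2(D/p)^2$ for trees of depth $D$ (Theorem~\ref{thm:binary}).
\end{enumerate}

The critical dimension comes from the birthday problem. Two independent paths of length $D\asymp\log n$ have about $D^2/p$ irrelevant features in common, and these common features determine the covariance. The difficulty is that the trees of a greedy forest are not independent. They see the same data and could be drawn to the same spurious features. Our main technical step rules this out by a change of measure that handles all the large nodes on a path at once.

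Pointwise normality of subsampled forests goes back to \cite{mh,wa}. Gaussian approximations at many points are given in \cite{rs} for subsampled kernels and in \cite{shi} for nearest-neighbor forests. For bounded trees, the Hajek projection bounds of \cite{wa,rs} would reach only subsamples of size $n^{1/2+o(1)}$ in our regime. Inference for forests with data-independent partitions is developed in \cite{cku,nrt}. The closest work on greedy forests is by Syrgkanis and Zampetakis \cite{sz}, who prove error bounds and pointwise normality for sparse regression with binary features. To our knowledge, the covariance in that model had not been identified.

Several of our ingredients have precedents. Expressing a forest's variance through the overlap of two leaves is an idea from \cite{biau,klusowski}. Mei, Fan and Lv \cite{mfl} make related calculations for splits chosen by the population criterion. Like Mentch and Zhou \cite{mz}, they observe that irrelevant features can help a forest. Breiman \cite{breiman00} derived heuristically an exponential $L_1$ law for the probability that two points share a leaf. Section~4 shows that the forest's correlation decays much more slowly than that probability.

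Section~2 describes the model and its assumptions. Section~3 states the results, and Section~4 draws consequences for practice. Section~5 concludes. The proofs are collected in the appendix.

\section{Model and Assumptions}
\subsection{Greedy Honest Trees}
We observe an IID sample $(X_i,Y_i)$, $1\le i\le n$, with features in $\X=\{0,\dots,G-1\}^p$, where $G\ge2$ is fixed. A \emph{box} $Q\subseteq\X$ is a product of intervals, and its \emph{volume} $|Q|$ is the fraction of $\X$ that it contains. A \emph{split} $u$ cuts one side of $Q$ into two nonempty intervals, giving boxes $Q_0$ and $Q_1$. Each has between $1/G$ and $1-1/G$ times the volume of $Q$.

A tree uses two disjoint subsamples of size $s$, a \emph{splitting sample} and an \emph{estimation sample}. Let $n_0,n_1$ be the numbers of splitting observations in $Q_0,Q_1$, and $\bar Y_0,\bar Y_1$ their mean responses. The split reduces the sum of squared errors by $z_u^2$, where
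\begin{equation}\label{eq:z}
z_u=\sqrt{\frac{n_0n_1}{n_0+n_1}}\,(\bar Y_1-\bar Y_0),
\end{equation}
and $z_u=0$ if $n_0n_1=0$.

There are two further tuning parameters, $m\le p$ and $N$. The randomization $\xi$ attaches to every box an independent uniform ordering of the features. At a node, the first $m$ features that can still be split are \emph{offered} (all of them, if fewer remain). The tree maximizes $|z_u|$ over all splits of the offered features. Ties go to the earliest feature in the ordering, and then to the lowest threshold. Starting from $\X$, every node of volume greater than $1/N$ is split. The leaf $A(x)$ containing $x$ therefore satisfies
\[
\frac1{GN}<|A(x)|\le\frac1N .
\]
Its depth is at most $D$, the least integer with $(1-1/G)^D\le1/N$. When $G=2$, every leaf has depth exactly $D=\lceil\log_2N\rceil$.

\subsection{The Forest}
Let $M(x)$ be the number of estimation observations in $A(x)$. Let $T(x)$ be their mean response, with $T(x)=0$ if there are none. The forest averages the trees whose leaf at $x$ is nonempty:
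\begin{equation}\label{eq:rf}
\RF(x)=\frac{\sum\E_\xi T(x)}{\sum\P_\xi(M(x)>0)} .
\end{equation}
Both sums run over all ordered pairs of disjoint size-$s$ subsets of the data, and $0/0=0$.

\subsection{Discussion of the Assumptions}
\begin{assumption}[Independent Features and a Sparse Signal]\label{as:signal}
$X$ is uniform on $\X$ and $Y=f(X)+\eps$. The function $f$ is a fixed function of the features in a set $S$ of fixed size $r\ge0$. Whenever a box can be split along a feature $j\in S$, some split along $j$ gives two parts on which $f$ has different averages.
\end{assumption}
We call the features in $S$ \emph{relevant} and the others \emph{irrelevant}. The forest does not know $S$. The condition on $f$ holds if $f$ is strictly increasing or strictly decreasing in each relevant feature, and for Lebesgue-almost every $f$. It excludes pure interactions such as parity. The uniform law arises when independent continuous features are cut at their $G$-quantiles. Quantizing is common in software \cite{xgboost,lightgbm}, and it motivates the predetermined splits in \cite{li}.

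\begin{assumption}[Smooth Noise]\label{as:noise}
Given $X$, the error $\eps$ has mean zero, variance $\sigma^2(X)$, and $\E(e^{t|\eps|}\mid X)<\infty$ for some $t>0$. Its conditional density $g$ depends only on $X_S$ and not on $n$. It is positive and twice continuously differentiable, and $(\log g)''$ is bounded below.
\end{assumption}
This covers Gaussian and logistic errors, and a bounded error plus an independent Gaussian one. So it covers a bounded regression function of continuous relevant features observed with Gaussian noise. In that case $f$ is the average of the regression function over each bin.

\begin{assumption}[Dimension and Tuning]\label{as:tuning}
As $n\to\infty$, $p/\log n\to\infty$ and $\log p=n^{o(1)}$. For some fixed $\delta>0$,
\[
n^\delta\le N\le s\le n^{1-\delta},\qquad\text{and, if $r\ge1$,}\qquad(1-m/p)^{\log_GN}\le n^{-1/2-\delta}.
\]
\end{assumption}
The choice $N=s$ gives at most one estimation observation per leaf on average. The last inequality ensures that relevant features are offered often enough. It always holds for $m=p$. For binary features it holds, with a small $\delta$, when $m\ge p/3$ and $N\ge n^{0.86}$.

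\section{Gaussianity and Covariance}
\subsection{Conventions}
Assumptions \ref{as:signal}--\ref{as:tuning} are in force from now on. All statements are for large $n$ and are uniform in the test points, which may change with $n$. The positive constants $c,C$ depend only on $G$, $r$, $f$, $\delta$ and the noise densities. Inner products and norms of functions on $\X$ are those of $L^2$ under the uniform law. We put
\[
\lambda=\frac{(\log N)^2}{p},\qquad\gamma=\frac{\delta^2}{10},\qquad\kappa=n^{-\gamma}.
\]
Then $\delta\le1/2$, $\lambda\asymp D^2/p\asymp(\log n)^2/p$, and $e^{C\lambda}=n^{o(1)}$. The \emph{cell} of $x$ is $\cell(x)=\{z\in\X:z_S=x_S\}$. Both $f$ and $\sigma$ are constant on cells.

\subsection{The Leaves of Greedy Trees}
Fix $x$, write $A=A(x)$, and let $\pi$ be the set of irrelevant features split on the path to $A$. The first two propositions say that the path spreads evenly over the irrelevant features and finds all the relevant ones.

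\begin{proposition}\label{prop:spread}
For every fixed set $J$ of irrelevant features, $\E G^{\#(\pi\cap J)}\le\exp(2GD\,\#J/p)$.
\end{proposition}

\begin{proposition}\label{prop:found}
$\P(A\not\subseteq\cell(x))\le n^{-1/2-\delta/2}$.
\end{proposition}

The third controls two trees that share part of their data.

\begin{proposition}[Decoupling]\label{prop:decouple}
Form a second splitting sample from a first by keeping each observation with probability $\kappa$ and redrawing it otherwise. Grow a tree on each, with independent randomizations, and let $A,A'$ be their leaves at $x$. Then
\[
\E\frac{|A\cap A'|}{|A|\,|A'|}\le n^{3\gamma}.
\]
\end{proposition}

\begin{remark}
The ratio is at least $N$ when $A=A'$. It is therefore not enough to show that the two trees differ with high probability, and we need multiplicative bounds on the probabilities of individual paths. The shared data move each criterion \eqref{eq:z} at a large node only slightly. So a path that is greedy with these data is nearly greedy once they are redrawn. We construct a small shift of the responses that makes a nearly greedy path exactly greedy, and the shift changes probabilities by a bounded factor.
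\end{remark}

\subsection{Asymptotic Gaussianity}
Given $A$, the leaf is nonempty with probability $w(A)=1-(1-|A|)^s\ge1-e^{-1/G}$. Let $\P^\circ$ be the law of the leaf reweighted in proportion to $w(A)\one\{A\subseteq\cell(x)\}$. By Proposition~\ref{prop:found}, its density with respect to the original law is at most $C$. Define
\begin{equation}\label{eq:K}
K_x=\E^\circ\frac{\one_A}{|A|},\qquad
\Gamma(x,\bar x)=\sigma(x)\sigma(\bar x)\ip{K_x}{K_{\bar x}},\qquad
\rho(x,\bar x)=\frac{\ip{K_x}{K_{\bar x}}}{\|K_x\|\,\|K_{\bar x}\|}.
\end{equation}
Thus $K_x$ is a nonrandom probability density supported on $\cell(x)$.

\begin{theorem}[Gaussian Approximation]\label{thm:clt}
Under Assumptions \ref{as:signal}--\ref{as:tuning},
\begin{equation}\label{eq:linear}
\max_{x\in\X}\E\Bigl|\RF(x)-f(x)-\frac1n\sum_{i=1}^nK_x(X_i)\eps_i\Bigr|=O(n^{-1/2-c}).
\end{equation}
Uniformly over nonrandom signed measures $\mu$ of total variation at most one, the Wasserstein-$1$ distance between the law of $\sqrt n\int(\RF-f)\,d\mu$ and $\mathcal N(0,v(\mu))$ is $O(n^{-c})$, where $v(\mu)=\iint\Gamma\,d\mu\,d\mu$. In particular, for a fixed number of test points $x_1,\dots,x_q$ such that the matrix $(\rho(x_k,x_l))$ converges to $\Sigma$,
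\[
\biggl(\frac{\RF(x_k)-f(x_k)}{\sqrt{\Gamma(x_k,x_k)/n}}\biggr)_{k\le q}\Longrightarrow\mathcal N(0,\Sigma).
\]
\end{theorem}
When we speak of the forest's covariance and correlation, we mean those of this approximation, $\Gamma/n$ and $\rho$.

\subsection{The Critical Dimension}
By \eqref{eq:K}, $\rho\ge0$, and $\rho=0$ between different cells. It remains to understand a single cell. A natural benchmark is the oracle $\bar Y_{\cell(x)}$, which knows $S$ and averages all the responses in the cell. Its asymptotic variance is $G^r\sigma^2(x)/n$.

\begin{theorem}[Phase Transition]\label{thm:phase}
Under Assumptions \ref{as:signal}--\ref{as:tuning}, the following hold.
\begin{enumerate}
\item[(a)] For every $x$, \ $e^{c\lambda}\le\Gamma(x,x)/(G^r\sigma^2(x))\le e^{C\lambda}$.
\item[(b)] The average of $\rho(x,\bar x)$ over all pairs in a cell lies between $e^{-C\lambda}$ and $Ce^{-c\lambda}$. It therefore tends to zero if and only if $p/(\log n)^2\to0$.
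\item[(c)] For every pair in a cell, $\rho(x,\bar x)\ge2e^{-C\lambda}-1$. If $p/(\log n)^2\to\infty$, these correlations tend to one, and $\sqrt n\,(\RF(x)-\bar Y_{\cell(x)})\to0$ in probability.
\end{enumerate}
\end{theorem}
By (a), the forest attains the oracle variance if and only if $p/(\log n)^2\to\infty$. In that range it pays nothing, to first order, for growing deep trees or for searching among $p$ features.

\subsection{The Exponential Law}
For binary features the kernel is explicit.

\begin{theorem}[Binary Features]\label{thm:binary}
Let $G=2$, under Assumptions \ref{as:signal}--\ref{as:tuning}. Let $H$ be the size of the intersection of two independent uniform $(D-r)$-subsets of a $(p-r)$-set. If $x,\bar x$ lie in the same cell and $d=\|x-\bar x\|_1$, then
\begin{equation}\label{eq:exact}
\Gamma(x,\bar x)=2^r\sigma^2(x)\,\E\biggl[2^H\binom{p-r-d}{H}\Big/\binom{p-r}{H}\biggr].
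\end{equation}
Uniformly over such pairs,
\begin{equation}\label{eq:exp}
\rho(x,\bar x)=\exp\Bigl(-\frac{2D^2}{p^2}\,\|x-\bar x\|_1\Bigr)+o(1).
\end{equation}
If $D^2/p\to a<\infty$, then $\Gamma(x,x)/\sigma^2(x)\to2^re^a$.
\end{theorem}

\begin{remark}
Within our assumptions, \eqref{eq:exact} does not depend on $s$ or $m$. The depth is the only tuning parameter that affects the limit. When $D^2/p\to a$, two typical points of a cell have $d\sim p/2$ and correlation tending to $e^{-a}$.
\end{remark}

\section{Inference and Heuristics}
In fixed dimension, Li \cite{li} suggests finding the variance of a functional by adding pointwise variances. Theorem~\ref{thm:phase} marks the limit of this advice. When $p\gg(\log n)^2$, it understates the variance of an average of $q$ predictions in one cell by the factor $q$. The batching method of \cite{im} is valid on both sides of the transition, and needs no knowledge of $S$, $\sigma$ or $K$.

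\begin{corollary}\label{cor:batch}
Suppose Assumptions \ref{as:signal}--\ref{as:tuning} hold. Let $\mu$ have bounded total variation and $v(\mu)$ be bounded away from zero, as is the case for probability measures. Divide the sample into a fixed number $b\ge2$ of equal batches, and compute $\int\RF\,d\mu$ on each with the same $s,N,m$. Let $\hat\omega^2$ be the sample variance of these $b$ values. Then the full-sample forest satisfies
\[
\frac{\sqrt b}{\hat\omega}\int(\RF-f)\,d\mu\Longrightarrow t_{b-1}.
\]
\end{corollary}

The rest of this section is informal. Take $100$ binary features, depth $10$ and $r=0$. Formula \eqref{eq:exact} gives $\E2^H\approx2.51$, and an average correlation of $1/\E2^H\approx0.40$ between two random points. Yet these points share a leaf with probability only $2^{-10}$. In general, the probability of sharing a leaf decays over $L_1$ distances of order $p/D$, whereas \eqref{eq:exp} decays over distances of order $(p/D)^2$. The reason is that one observation can fall with $x$ in one tree and with $\bar x$ in another.

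Our results concern the complete average \eqref{eq:rf}. A forest of $B$ sampled trees has an additional Monte Carlo variance of about $\sigma^2N/(sB)$. One should therefore expect to need $B\gg nN/s$ trees to see the oracle variance.

\section{Conclusion}
In a sparse model with independent quantized features, the covariance of a greedy honest forest is governed by the ratio of squared depth to dimension. When this ratio is large, typical predictions are nearly independent. When it is small, the forest behaves like the oracle cell average. For binary features, an exponential law in the $L_1$ distance connects the two regimes.

Several questions remain. For $G>2$ we locate the transition but do not identify the correlation function at the critical dimension, and our constants depend on $G$. We do not treat unquantized or dependent features, subsamples proportional to $n$, or trees without honesty. In particular, we make no claim about \eqref{eq:li} for continuous features in fixed dimension.

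\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Condition on the first few splits on the path of $x$. This is the event that the tree contains a specified branch. Interchange two irrelevant features that the branch does not use, both in the data and in $\xi$. This preserves the law of the tree and fixes the branch. Hence all unused irrelevant features are equally likely to be split next. There are at least $p-r-D\ge p/2$ of them, so the next split adds an element to $\pi\cap J$ with conditional probability at most $2\,\#J/p$. Iterating over at most $D$ splits gives $\E G^{\#(\pi\cap J)}\le(1+2G\,\#J/p)^D$.
\end{proof}

We record a consequence. For boxes $A_1,\dots,A_k$, the ratio $|A_1\cap\dots\cap A_k|/(|A_1|\cdots|A_k|)$ is a product over features. A feature restricted by $l\ge1$ of the boxes contributes at most $G^{l-1}$, and any other feature contributes one. If $\pi_i$ is the set of irrelevant features restricted by $A_i$, then
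\begin{equation}\label{eq:overlap}
\frac{|A_1\cap A_2|}{|A_1||A_2|}\le G^{r+\#(\pi_1\cap\pi_2)},\qquad
\frac{|A_1\cap A_2\cap A_3|}{|A_1||A_2||A_3|}\le G^{2r+\#(\pi_1\cap\pi_2)+\#(\pi_3\cap(\pi_1\cup\pi_2))}.
\end{equation}
Apply Proposition~\ref{prop:spread} to independent leaves, one at a time. Since $\P^\circ$ has bounded density,
\begin{equation}\label{eq:moments}
\E G^{\#(\pi_1\cap\pi_2)}\le e^{C\lambda},\qquad\E K_x(X)^3\le Ce^{C\lambda}=n^{o(1)}.
\end{equation}

\paragraph{Concentration of the splitting criterion.}
Let $Z^*$ and $Z'$ be independent samples of size $s$. Form $Z$ by replacing each $Z_i^*$ by $Z_i'$, independently with probability $\kappa$. Then $(Z,Z')$ has the law in Proposition~\ref{prop:decouple}. For a box $Q$, let $n_Q$ and $y_Q$ be the number of observations of $Z$ in $Q$ and the sum of their responses. Starred quantities refer to $Z^*$. Put $L=n^{\gamma/10}$. Let $\mathcal G$ be the event that, for every box with $|Q|\ge G^{-3}n^\gamma/N$,
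\begin{align}
|n_Q-s|Q||,\quad|n_Q^*-s|Q||,\quad|y_Q-\E y_Q|&\le L\sqrt{s|Q|},\label{eq:counts}\\
|n_Q-n_Q^*|,\quad|y_Q-y_Q^*|&\le L\sqrt{\kappa s|Q|}.\label{eq:diffs}
\end{align}
Each quantity bounded here is a sum of $s$ IID centered terms. Their $k$-th absolute moments are at most $k!\,C^k|Q|$ in \eqref{eq:counts} and $k!\,C^k\kappa|Q|$ in \eqref{eq:diffs}. As $\kappa s|Q|\ge G^{-3}$, Bernstein's inequality bounds each failure probability by $2e^{-cL}$. A box of this volume restricts $O(\log n)$ features, so there are $\exp(n^{o(1)})$ such boxes. Hence $\P(\mathcal G^c)\le\exp(-n^c)$.

Call a box \emph{large} if $|Q|>n^\gamma/N$. To a split $u$ of $Q$ associate the unit vector
\[
\psi_u=\sqrt{\frac{|Q_0||Q_1|}{|Q|}}\Bigl(\frac{\one_{Q_1}}{|Q_1|}-\frac{\one_{Q_0}}{|Q_0|}\Bigr).
\]
By \eqref{eq:z}, $z_u/\sqrt{s|Q|}$ is a fixed smooth function of $(n_{Q_0},n_{Q_1},y_{Q_0},y_{Q_1})/(s|Q|)$. On $\mathcal G$, and for large $Q$, these arguments are bounded and the first two exceed $1/(2G)$, in both samples. The function is Lipschitz there. So on $\mathcal G$, for every split of a large box,
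\begin{equation}\label{eq:crit}
|z_u-\sqrt s\,\ip{\psi_u}{f}|\le CL,\qquad|z_u-z_u^*|\le CL\sqrt\kappa=Cn^{-2\gamma/5}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:found}]
We may assume $r\ge1$. A split along an irrelevant feature has $\ip{\psi_u}{f}=0$. By Assumption~\ref{as:signal}, each relevant feature that can be split has a split with $|\ip{\psi_u}{f}|\ge c\sqrt{|Q|}$. At a large node, $\sqrt{s|Q|}\ge n^{\gamma/2}\gg L$. So on $\mathcal G$, a large node at which a relevant feature is offered is split along a relevant feature.

The first $k=\lceil\log_G(Nn^{-\gamma})\rceil$ nodes on the path are large. Call such a node \emph{missed} if it is not contained in $\cell(x)$ and no relevant feature is offered. Given the sample and the earlier orderings, this has probability at most $1-m/p$. A path has at most $r_0=r(G-1)$ relevant splits. Thus, on $\mathcal G$, the event $A\not\subseteq\cell(x)$ forces $k-r_0$ of these nodes to be missed. Since $N\ge n^\delta$, we have $k-r_0\ge(1-2\gamma/\delta)\log_GN$. Therefore
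\[
\P(A\not\subseteq\cell(x))\le\P(\mathcal G^c)+k^{r_0}(1-m/p)^{k-r_0}\le e^{-n^c}+k^{r_0}n^{-(1/2+\delta)(1-\delta/5)}.
\]
Finally, $(1/2+\delta)(1-\delta/5)\ge1/2+4\delta/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
The \emph{trunk} of a tree is the sequence of splits at the large nodes on the path of $x$. There are $\exp(n^{o(1)})$ possible trunks. Fix one, $\omega=(u_1,\dots,u_k)$, with nodes $\X=Q^1\supset\dots\supset Q^{k+1}$. Let $P(\omega)$ be its probability for a single tree.

\emph{Step 1: a direction that favors the whole trunk.} Fix signs $\varsigma_1,\dots,\varsigma_k\in\{\pm1\}$. We construct $h:\X\to\mathbb R$ such that
\begin{equation}\label{eq:favor}
\varsigma_a\ip{\psi_{u_a}}{h}\ge|\ip{\psi_u}{h}|+1\qquad\text{for all $a\le k$ and all splits $u\ne u_a$ of $Q^a$.}
\end{equation}
Two distinct splits of a box satisfy $|\ip{\psi_u}{\psi_{u'}}|\le\vartheta$ for some $\vartheta=\vartheta(G)<1$. Choose $\Lambda=\Lambda(G)>1$ with $\Lambda(1-\vartheta-1/(\Lambda-1))\ge1$.

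Divide the trunk into maximal runs of consecutive splits along the same feature. Each run has at most $G-1$ splits. For a run $a_0\le a\le a_1$ along feature $j$, put $t_a=\Lambda^{a_1-a+1}$ and write
\[
\sum_{a=a_0}^{a_1}\varsigma_at_a\psi_{u_a}(z)=\phi(z_j)\one_{Q^{a_0}}(z).
\]
The function $\phi$ averages to zero over the $j$-th side of $Q^{a_0}$. If $a_0=1$, let $h_{\rm run}$ be this sum. Otherwise the sibling $Q'=Q^{a_0-1}\setminus Q^{a_0}$ has the same $j$-th side as $Q^{a_0}$, and we let
\[
h_{\rm run}(z)=\phi(z_j)\Bigl(\one_{Q^{a_0}}(z)-\frac{|Q^{a_0}|}{|Q'|}\one_{Q'}(z)\Bigr).
\]
Let $u$ be a split of $Q^a$. There are three cases.
\begin{itemize}
\item Suppose $a<a_0$. The function $h_{\rm run}$ is orthogonal to every function of one coordinate. For coordinate $j$ its two parts cancel, and for any other coordinate $\phi$ averages to zero. On $Q^{a_0-1}$, which contains the support of $h_{\rm run}$, the function $\psi_u$ depends on one coordinate. So $\ip{\psi_u}{h_{\rm run}}=0$.
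\item Suppose $a>a_1$. Then $h_{\rm run}$ is constant on $Q^a$, and again $\ip{\psi_u}{h_{\rm run}}=0$.
\item Suppose $a_0\le a\le a_1$. The $\psi_{u_a}$ are orthonormal, so $\varsigma_a\ip{\psi_{u_a}}{h_{\rm run}}=t_a$. The earlier terms of the run are constant on $Q^a$, so for $u\ne u_a$,
\[
|\ip{\psi_u}{h_{\rm run}}|\le\vartheta t_a+\sum_{a<a'\le a_1}t_{a'}\le t_a-1 .
\]
\end{itemize}
The sum $h$ of the functions $h_{\rm run}$ therefore satisfies \eqref{eq:favor}.

\emph{Step 2: shifting the responses.} Put $\tau=n^{-\gamma/3}$. Condition on $\xi$ and on the features $X_i^*$ of $Z^*$, and suppose that the counts $n_Q^*$ satisfy \eqref{eq:counts}. Define $b_\varsigma\in\mathbb R^s$ by $(b_\varsigma)_i=2\tau h(X_i^*)/\sqrt s$.

By construction, $h$ is a sum of $O(\log n)$ terms $\alpha\one_R/\sqrt{|R|}$ with $|\alpha|\le C$. Each box $R$ has volume at least $G^{-2}n^\gamma/N$, and is nested with or disjoint from each $Q^a$. So if $Q_0,Q_1$ are the parts of a split $u$ of $Q^a$, each $R\cap Q_l$ is empty or has volume at least $G^{-3}n^\gamma/N$. Adding $\one_R(X_i^*)/\sqrt{s|R|}$ to each response changes $z_u^*$ by
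\[
\frac1{\sqrt{s|R|}}\sqrt{\frac{n^*_{Q_0}n^*_{Q_1}}{n^*_{Q_0}+n^*_{Q_1}}}
\biggl(\frac{n^*_{R\cap Q_1}}{n^*_{Q_1}}-\frac{n^*_{R\cap Q_0}}{n^*_{Q_0}}\biggr).
\]
Each count is its mean times $1+O(n^{-2\gamma/5})$. With the means in place of the counts, the display equals $\ip{\psi_u}{\one_R}/\sqrt{|R|}$, and each of its two terms is at most one. Summing over the terms of $h$, we find that the shift $b_\varsigma$ changes $z_u^*$ by $2\tau(\ip{\psi_u}{h}+o(1))$, uniformly in $u$. Its Euclidean norm is $|b_\varsigma|=O(\tau\log n)$.

Say that $\omega$ is \emph{nearly greedy} for $(Z^*,\xi)$ if, at each $Q^a$ with $a\le k$, the split $u_a$ is offered and $|z^*_{u_a}|\ge|z_u^*|-\tau$ for all offered $u$. Let $E_\varsigma\subseteq\mathbb R^s$ be the set of noise vectors for which this holds and $\varsigma_az^*_{u_a}\ge0$ for all $a$. By \eqref{eq:favor}, a noise vector in $E_\varsigma+b_\varsigma$ gives $\varsigma_az_{u_a}^*>|z_u^*|$ for all offered $u\ne u_a$, and $\varsigma_az^*_{u_a}>0$. Hence the sets $E_\varsigma+b_\varsigma$ are disjoint as $\varsigma$ varies, and on each of them the tree grown from $(Z^*,\xi)$ has trunk $\omega$.

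\emph{Step 3: change of measure.} Let $\bar g$ be the conditional density of the noise vector, and $\ell=\nabla\log\bar g$. Assumption~\ref{as:noise} and Taylor's theorem give, for all $e,b\in\mathbb R^s$,
\begin{equation}\label{eq:density}
\bar g(e+b)\ge\bar g(e)\exp\bigl(b\cdot\ell(e)-C|b|^2/2\bigr).
\end{equation}
Integrating over $e$ shows that $\E\exp(b\cdot\ell)\le\exp(C|b|^2/2)$ for every $b$. By Chernoff's bound, $\P(b_\varsigma\cdot\ell<-1/2)\le\exp(-c/|b_\varsigma|^2)\le\exp(-n^c)$. Now integrate \eqref{eq:density} over $E_\varsigma\cap\{b_\varsigma\cdot\ell\ge-1/2\}$. Since $e^{1/2}<2$,
\[
\P(E_\varsigma)\le2\P(E_\varsigma+b_\varsigma)+\exp(-n^c).
\]
Sum over the $2^k=n^{O(1)}$ sign patterns, and average over $\xi$ and the features. This gives
\[
\P\bigl(\omega\text{ is nearly greedy for }(Z^*,\xi)\bigr)\le2P(\omega)+\exp(-n^c).
\]

\emph{Step 4: conclusion.} On $\mathcal G$, if the tree grown from $(Z,\xi)$ has trunk $\omega$, then $\omega$ is nearly greedy for $(Z^*,\xi)$ by \eqref{eq:crit}. The pair $(Z^*,\xi)$ is independent of the inputs $(Z',\xi')$ of the second tree. So for all $\omega,\omega'$,
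\begin{equation}\label{eq:pair}
\P(\text{the two trunks are $\omega$ and $\omega'$})\le2P(\omega)P(\omega')+\exp(-n^c).
\end{equation}
Let $B,B'$ be the nodes at which the trunks end. Then $A\subseteq B$ and $|B|\le n^\gamma/N\le Gn^\gamma|A|$, and likewise for $A'$. Hence
\[
\frac{|A\cap A'|}{|A||A'|}\le G^2n^{2\gamma}\frac{|B\cap B'|}{|B||B'|}.
\]
The last ratio is at most $GN$, and there are $\exp(n^{o(1)})$ pairs of trunks. The additive errors in \eqref{eq:pair} thus contribute $o(1)$ to its expectation. By \eqref{eq:overlap} and \eqref{eq:moments}, the main terms contribute at most $2G^re^{C\lambda}=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix $x$, and write $M=M(x)$, $\bar w=\E w(A)$ and $\eta=\P(A\not\subseteq\cell(x))$. With sums over the estimation observations in $A$, and $0/0=0$, define
\[
T_0=\P_\xi(M>0),\qquad T_1=\E_\xi\frac1M\sum\eps_i,\qquad T_2=\E_\xi\frac1M\sum\bigl(f(X_i)-f(x)\bigr).
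\]
Let $U_0,U_1,U_2$ be their averages over all pairs of subsamples. These are $U$-statistics of order $2s$, and $\RF(x)-f(x)=(U_1+U_2)/U_0$ when $U_0>0$. Clearly $\E|U_2|\le C\eta$. Also $\E U_0=\bar w\ge c$, and Hoeffding's variance and tail bounds \cite{h48,h63} give
\begin{equation}\label{eq:U0}
\Var U_0\le2s/n,\qquad\P(U_0<\bar w/2)\le\exp(-cn/s).
\end{equation}

\emph{The Hajek projection of $U_1$.} By honesty, $T_1$ has conditional mean zero given a splitting observation. Given an estimation observation $(X_i,Y_i)$, its conditional mean is $\hat K(X_i)\eps_i/s$, where $\hat K=\E[w(A)\one_A/|A|]$. Here we used $\E(1+W)^{-1}=w(A)/(s|A|)$ for $W\sim\mathrm{Bin}(s-1,|A|)$. The projection is therefore $\mathring U_1=n^{-1}\sum_i\hat K(X_i)\eps_i$.

Let $K^\sharp$ be the part of $\hat K$ that comes from the event $A\not\subseteq\cell(x)$. Write $\|K^\sharp\|^2$ as an expectation over two independent leaves and condition on the first. Then \eqref{eq:overlap} and Proposition~\ref{prop:spread} give $\|K^\sharp\|^2\le\eta G^re^{C\lambda}$. By Proposition~\ref{prop:found},
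\begin{equation}\label{eq:Khat}
\|\hat K-\bar wK_x\|\le\eta\|K_x\|+\|K^\sharp\|\le n^{-1/4}.
\end{equation}

\emph{The higher-order terms.} Let $V_l$ be the squared norm of the order-$l$ part of the Hoeffding decomposition of $T_1$, so that $V_0=0$. Symmetrizing $T_1$ in its $2s$ arguments does not increase any $V_l$. So the order-$l$ part of $U_1$ has variance at most $V_l\binom{2s}l/\binom nl\le(2s/n)^lV_l$ \cite{h48}. Let $T_1'$ be computed after keeping each of the $2s$ arguments with probability $\kappa$ and redrawing it otherwise. Then $\E T_1T_1'=\sum_l\kappa^lV_l$ \cite[Chapter 8]{odonnell}. Since $2s/n\le\kappa$,
\begin{equation}\label{eq:rem}
\E(U_1-\mathring U_1)^2\le\sum_{l\ge2}(2s/n)^lV_l\le\Bigl(\frac{2s}{n\kappa}\Bigr)^2\E T_1T_1'.
\end{equation}
Expand $T_1T_1'$ into products of two errors. By honesty, a product has mean zero unless both factors are the error of the same kept estimation observation. Condition on the two leaves and on this observation lying in $A\cap A'$. Then $M-1\sim\mathrm{Bin}(s-1,|A|)$, so
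\[
\E M^{-2}\le2\E[M(M+1)]^{-1}\le2/(s|A|)^2,
\]
and the same holds for $M'$. By Cauchy--Schwarz and Proposition~\ref{prop:decouple},
\[
\E T_1T_1'\le\frac{C\kappa}s\E\frac{|A\cap A'|}{|A||A'|}\le\frac{C\kappa n^{3\gamma}}s .
\]
Thus \eqref{eq:rem} is at most $Csn^{4\gamma-2}=O(n^{-1-\delta/2})$.

\emph{Proof of \eqref{eq:linear}.} Let $F=n^{-1}\sum_iK_x(X_i)\eps_i$, so $\E F^2\le n^{-1+o(1)}$ by \eqref{eq:moments}. On the event $U_0\ge\bar w/2$,
\[
|\RF(x)-f(x)-F|\le C\bigl(|U_1-\mathring U_1|+|\mathring U_1-\bar wF|+|U_2|+|\bar w-U_0|\,|F|\bigr).
\]
The four terms have expectation $O(n^{-1/2-c})$ by \eqref{eq:rem}, \eqref{eq:Khat}, Proposition~\ref{prop:found} and \eqref{eq:U0}, respectively. The complementary event is negligible by \eqref{eq:U0} and Cauchy--Schwarz, since $|\RF(x)|\le\max_i|Y_i|$.

\emph{Normality.} Integrate \eqref{eq:linear} against $|\mu|$. Up to $O(n^{-c})$ in $L^1$, the variable $\sqrt n\int(\RF-f)\,d\mu$ equals $n^{-1/2}\sum_i\zeta_i$, where $\zeta_i=\eps_i\int K_x(X_i)\,d\mu(x)$. The $\zeta_i$ are IID and centered with variance $v=v(\mu)$. By \eqref{eq:moments} and Minkowski's inequality, $\E|\zeta_i|^3\le n^{o(1)}$. The mean central limit theorem \cite{goldstein} bounds the Wasserstein distance from $n^{-1/2}\sum\zeta_i$ to $\mathcal N(0,v)$ by $\E|\zeta_1|^3/(v\sqrt n)$. This distance is also at most $2\sqrt v$, and the smaller of the two bounds is at most $n^{-1/6+o(1)}$. The last assertion follows from the Cram\'er--Wold device, because $\Gamma(x,x)\ge\min\sigma^2>0$.
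\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
(a) Write $K_x=G^r\one_{\cell(x)}k_x$, where $k_x$ is a probability density in the irrelevant coordinates. The ratio in (a) is $\|k_x\|^2$. Draw two leaves independently from $\P^\circ$. By \eqref{eq:overlap}, \eqref{eq:moments} and the bound on the density of $\P^\circ$,
\[
\|k_x\|^2\le1+\E^\circ\bigl[G^{\#(\pi_1\cap\pi_2)}-1\bigr]\le1+C(e^{C\lambda}-1)\le e^{C^2\lambda}.
\]
The last step is Bernoulli's inequality, with $C\ge1$.

For the lower bound, let $z$ have density $k_x$, and put $\Delta_j=\P(z_j=x_j)-1/G$ for $j\notin S$. Let $\ell_j$ be the fraction of the $G$ bins covered by the $j$-th side of $A$. Then $\Delta_j=G^{-1}\E^\circ(1/\ell_j-1)$. Under $\P^\circ$ we have $\prod_{j\notin S}\ell_j=G^r|A|\le G^r/N$. Since $1/\ell-1\ge\log(1/\ell)$, it follows that $\sum_j\Delta_j\ge G^{-1}\log(N/G^r)$. Use Jensen's inequality, then superadditivity of relative entropy with respect to a product law, then Pinsker's inequality:
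\[
\log\|k_x\|^2\ge\ip{k_x}{\log k_x}\ge2\sum_j\Delta_j^2\ge\frac{2\log^2(N/G^r)}{G^2p}\ge c\lambda .
\]

(b) Let $\bar K$ be the average of $K_x$ over a cell. The average of $\ip{K_x}{K_{\bar x}}$ over pairs in the cell is $\|\bar K\|^2$. This is at least $G^r$, because $\bar K$ is a probability density supported on a set of volume $G^{-r}$. In the other direction,
\[
K_x(z)\le C\E\frac{\one\{z\in A(x)\}}{|A(x)|}=C\E\frac{\one\{x\in A(z)\}}{|A(z)|}.
\]
Averaging over $x$ gives $\bar K\le CG^r$, so $\|\bar K\|^2\le CG^r$. Now divide by the norms and use (a).

(c) Let $K^0=G^r\one_{\cell(x)}$. Then $\ip{K_x}{K^0}=\|K^0\|^2=G^r$. By (a), both $K_x$ and $K_{\bar x}$ make an angle of at most $\arccos e^{-C\lambda/2}$ with $K^0$. The cosine of twice this angle is $2e^{-C\lambda}-1$. If $\lambda\to0$, then $\|K_x-K^0\|^2=\|K_x\|^2-G^r\to0$. Since $\bar Y_{\cell(x)}-f(x)=n^{-1}\sum_iK^0(X_i)\eps_i+o_{\P}(n^{-1/2})$, the last claim follows from \eqref{eq:linear}.
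\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Put $p'=p-r$ and $D'=D-r$. All leaves have volume $2^{-D}$, so $w$ is constant. The law of the tree is invariant under permuting and flipping irrelevant features. Any such permutation can be combined with flips so as to fix $x$. Hence, under $\P^\circ$, the set $\pi$ is a uniform $D'$-subset of the irrelevant features.

Let $A,A'$ be independent leaves at $x,\bar x$ drawn from these laws, and let $H=\#(\pi\cap\pi')$. Then $|A\cap A'|/(|A||A'|)$ equals $2^{r+H}$ if $x$ and $\bar x$ agree on $\pi\cap\pi'$, and zero otherwise. Given $H$, the set $\pi\cap\pi'$ is a uniform $H$-subset. This proves \eqref{eq:exact}.

Let $\P_*$ be the law of $H$ reweighted in proportion to $2^H$. Then
\begin{equation}\label{eq:tilt}
\rho(x,\bar x)=\E_*\prod_{i=0}^{H-1}\Bigl(1-\frac d{p'-i}\Bigr)_+,\qquad
\frac{\P_*(H=k+1)}{\P_*(H=k)}=\frac{2(D'-k)^2}{(k+1)(p'-2D'+k+1)}.
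\end{equation}
Put $\nu=2D^2/p$. Since $D=o(p)$, we have $\nu=o(D)$. The ratio in \eqref{eq:tilt} is at most $(1+o(1))\nu/(k+1)$ for all $k\le D'$, with asymptotic equality uniformly over any range $k=o(D)$. It suffices to prove \eqref{eq:exp} along subsequences on which $\nu$ converges in $[0,\infty]$.

Suppose $\nu\to2a<\infty$. Then the law of $H$ under $\P_*$ converges to Poisson$(2a)$. For each fixed value of $H$, the product in \eqref{eq:tilt} is $(1-d/p)^H+o(1)$, uniformly in $d$. Thus $\rho=e^{-2ad/p}+o(1)$, which is \eqref{eq:exp}. The same argument shows that the unweighted law of $H$ converges to Poisson$(a)$. So $\E2^H=\P(H=0)/\P_*(H=0)\to e^a$.

Suppose $\nu\to\infty$, and fix $t\in(0,1/2)$. The ratio in \eqref{eq:tilt} is at most $(1+t/2)^{-1}$ for $k\ge(1+t)\nu$, and at least $1+t/2$ for $k\le(1-t)\nu$. Hence $\P_*(|H/\nu-1|>2t)\to0$. Fix $u>0$. Uniformly over $d\le up/\nu$, the product in \eqref{eq:tilt} is $\exp(-(1+o(1))Hd/p)$, so $\rho=e^{-\nu d/p}+o(1)$ in this range. Both $\rho$ and $e^{-\nu d/p}$ decrease in $d$, and $p/\nu\to\infty$. So both are at most $e^{-u}+o(1)$ for larger $d$. Let $u\to\infty$.
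\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
For a probability measure $\mu$, the function $\int K_x\,d\mu(x)$ has mean one, so $v(\mu)\ge\min\sigma^2$. Given $s,N,m$ and $p$, the kernel $K$ does not depend on the size of the full sample. Assumption~\ref{as:tuning} holds for samples of size $n/b$ after reducing $\delta$. By Theorem~\ref{thm:clt}, the $b$ batch errors, divided by $\sqrt{b\,v(\mu)/n}$, converge to independent standard normal variables. By \eqref{eq:linear}, the full-sample error equals their mean up to $o_{\P}(n^{-1/2})$. The continuous mapping theorem completes the proof.
\end{proof}

\end{document}
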